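\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\wick}[1]{{:}#1{:}}

\title{Beyond Quadratic Risks: Contiguity and Distinguishability\\ of Noisy SGD and Its Diffusion Approximation\\ on Least Squares}
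\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy stochastic gradient descent (SGD) on high-dimensional least squares is often studied through a diffusion, noisy homogenized SGD. Lin, Kolaczyk, Smith and Paquette proved that the two processes agree on quadratic risks, and conjectured that their finite-dimensional distributions become indistinguishable. We compare the full laws when the sample size is proportional to the dimension $d$, for general features satisfying a Hanson--Wright inequality. We prove that the laws are mutually contiguous. Hence every statistic that concentrates for the diffusion concentrates for the algorithm, around the same value and at the same rate. We also prove that the laws can be distinguished, so the conjecture is false. Along subsequences, their total variation distance converges to the distance between two equivalent Gaussian measures, and we compute it in an example. Finally, we obtain central limit theorems for quadratic risks, which show that the exact order of the approximation error is $d^{-1/2}$.
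\end{abstract}

\section{Introduction}

Private training commonly adds Gaussian noise to each step of stochastic gradient descent (SGD). The accuracy of the result is measured by a few statistics of the iterates. What an observer can learn from it depends on their entire law. A tractable model of the algorithm should therefore be assessed at both levels.

For least squares in dimension $d$, \citet{Lin} proposed such a model, \emph{noisy homogenized SGD} (HSGD). Their main theorem (Theorem~3.1 there) states that any quadratic function takes nearly the same value along noisy SGD and noisy HSGD. The error is $d^{-1/2+9c_*}$, where $c_*>0$ is a small constant. They conjectured that the joint laws of finitely many iterates become indistinguishable (Conjecture~3.1 there), and they use this conjecture to transfer privacy calculations from the diffusion to the algorithm.

This paper extends their theorem from quadratic functions to arbitrary statistics and settles the conjecture. The results are the following.
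\begin{itemize}
\item \textbf{Equivalence for all statistics} (Section~3): When the number of steps is proportional to $d$, the laws of finitely many iterates of the two processes are mutually contiguous. No Gaussianity or independence of the feature coordinates is needed.
\item \textbf{Limit of the total variation distance} (Section~3): Testing one process against the other is asymptotically a test between two equivalent Gaussian measures. For linear images of independent coordinates without skewness, quadratic statistics suffice for this test.
\item \textbf{Exact order of the risk error} (Section~4.1): Quadratic risks agree to order $d^{-1/2}$ and in general no better. At that order both processes have normal fluctuations, with explicit means and variances.
\item \textbf{Failure of distributional equivalence} (Section~4.2): The conjecture fails for every admissible data distribution whose covariance has trace of order $d$. For isotropic Gaussian features it can fail for a single iterate at every positive time.
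\end{itemize}

\subsection{Related Work}

One line of work proves laws of large numbers. Homogenized SGD was analyzed by \citet{PPAP} for multi-pass training and by \citet{CP} for one pass. Extensions cover generalized linear models \citep{CPPS} and diagonal networks \citep{GPFD}. \citet{Lin} added the injected noise. \citet{Bombari} treat a clipped private algorithm on Gaussian data, with error $O(\log^2 n/\sqrt n)$ for the risk. These results follow quadratic statistics or similarly structured classes of functions.

A second line studies fluctuations. \citet{BGJ} derive diffusive limits for finite families of summary statistics, and \citet{GJ} show that these limits can depend on the data distribution. \citet{BGH} describe the fluctuations of least-squares SGD when the covariance comes from a smooth kernel, so that its leading eigenvalues grow with $d$. \citet{ABG} prove normal approximations for linear functionals after $d^{1+\varepsilon}$ steps. We know of no earlier contiguity theorem or total variation limit for the full iterates in the proportional regime.

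Several of our tools are borrowed. The second-moment calculation for Gaussian mixtures is standard; see \citet{WY}. We replace steps one at a time, as in Lindeberg's method, and sum a perturbation series as in the theory of analytic vectors \citep{Nelson}. Moving noise between iterations is reminiscent of privacy amplification by iteration \citep{FMTT}. The decomposition of Gaussian polynomials into nearly Gaussian ones is due to \citet{DS}; see also \citet{HMP} and \citet{Jones}. The use of a small Hessian to prove normality comes from \citet{Chatterjee} and \citet{NPR}.

\section{Background}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The total mass of a signed measure is $\|\cdot\|_1$, and $\TV(\mu,\mu')=\frac12\|\mu-\mu'\|_1$. For a polynomial $q$ of degree at most two, put $\|q\|_{C^2}=\|\nabla^2q\|+|\nabla q(0)|+|q(0)|$. All objects may depend on $d$.

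\begin{definition}[Contiguity]
Two sequences of probability measures $\mu_d,\mu_d'$ are \emph{mutually contiguous} if, for all events $E_d$, we have $\mu_d(E_d)\to0$ if and only if $\mu_d'(E_d)\to0$.
\end{definition}

\paragraph{Problem Setup}
Let $(a_k,b_k)$ be independent copies of $(a,b)\in\R^d\times\R$. Let $Z_k\sim\N(0,\Id)$ be independent of each other and of the data. Starting from a deterministic $x_0$, one-pass noisy SGD is
\[
x_{k+1}=x_k-\frac{\gamma(k/d)}{d}\Big(a_k(a_k^\top x_k-b_k)+\delta x_k+\sigma Z_k\Big).
\]
Laws are taken over both the data and the injected noise. Below, $K\ge2$ is a constant that does not depend on $d$.

\begin{assumption}\label{as:1}
The matrix $\Sigma=\E aa^\top$ satisfies $\|\Sigma\|\le K$. For every matrix $B$ and every $s>0$,
\[
\mathbb P\big(|a^\top Ba-\tr(\Sigma B)|\ge s\big)\le2\exp\big(-K^{-1}\min\{s^2/|B|^2,\ s/\|B\|\}\big).
\]
\end{assumption}

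\begin{assumption}\label{as:2}
We have $b=a^\top\tilde x+w$ with $\E[w\mid a]=0$, and
\[
\Lambda:=1+|x_0|+|\tilde x|+\|w\|_{\psi_2}+\sigma<\infty,
\]
where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Moreover $\sigma\ge0$, $0\le\delta\le K$, and $\gamma:[0,\infty)\to[0,K]$ is $K$-Lipschitz.
\end{assumption}

\begin{assumption}[Proportional regime]\label{as:3}
A fixed number $J$ of iterates is released, at steps $k_j=t_jd$. With $t_0=0$, we have $t_j-t_{j-1}\ge1/K$ and $t_J\le K$. Moreover $\Lambda\le K$, $\sigma\ge1/K$, and $\gamma\ge1/K$ on $[0,t_J]$.
\end{assumption}

The Hanson--Wright inequality in Assumption~\ref{as:1} is not listed by \citet{Lin}. Their proof imports estimates from \citet{CP}, where it is assumed, with a constant that may grow like a small power of $d$. We keep this constant fixed. The learning rate need not be below the stability threshold.

\section{Diffusion Approximation: Comparison of Laws}

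Let $\rho(x)=\E(a^\top x-b)^2$, which is twice the population risk, and let $\mathcal R(x)=\frac12\rho(x)+\frac\delta2|x|^2$. Noisy HSGD is the solution of
\[
dX_t=-\gamma(t)\nabla\mathcal R(X_t)\,dt+\frac{\gamma(t)}{\sqrt d}\big(\rho(X_t)\Sigma+\sigma^2\Id\big)^{1/2}dB_t,\qquad X_0=x_0 .
\]
Replacing $\rho(X_t)$ by $\rho_t:=\E\rho(X_t)$ in the noise gives a Gaussian process $G_t$, which we call the \emph{surrogate}. It has the same mean and covariance function as $X_t$, and it is the process used in the privacy calculations of \citet{Lin}. Let $\mu_S,\mu_H,\nu$ be the laws on $\R^{Jd}$ of
\[
\mathbf x=(x_{k_j})_{j\le J},\qquad \mathbf X=(X_{t_j})_{j\le J},\qquad \mathbf G=(G_{t_j})_{j\le J}.
\]

\begin{theorem}[Comparison of Laws]\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold.
\begin{enumerate}
\item[(i)] The laws $\mu_S$, $\mu_H$ and $\nu$ are mutually contiguous. In particular, for any measurable $f_d:\R^{Jd}\to\R$ and any numbers $c_d$ and $\varepsilon_d>0$,
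\[
f_d(\mathbf x)-c_d=O_{\mathbb P}(\varepsilon_d)\quad\Longleftrightarrow\quad f_d(\mathbf X)-c_d=O_{\mathbb P}(\varepsilon_d).
\]
\item[(ii)] Every sequence of dimensions has a subsequence along which there are polynomials $F_1,F_2,\dots$ on $\R^{Jd}$, each of bounded degree, with the following property. The laws of $(F_i)_{i\ge1}$ under $\mu_S$ and $\mu_H$ converge to equivalent Gaussian measures $N_S$ and $N_H$ on $\R^{\mathbb N}$, and
\[
\TV(\mu_S,\mu_H)\longrightarrow\TV(N_S,N_H)<1 .
\]
\item[(iii)] Suppose also that $w$ is independent of $a$ and that $a=S\omega$, where $\omega\in\R^d$ has independent entries with $\E\omega_i=\E\omega_i^3=0$, $\E\omega_i^2=1$ and $\|\omega_i\|_{\psi_2}\le K$. Then one can take $F_i=\sqrt d\,(q_i-\E q_i(\mathbf X))$, where each $q_i$ is quadratic with bounded $C^2$-norm.
\end{enumerate}
\end{theorem}

Part~(i) places no restriction on the statistic. For example, Gaussian concentration under $\nu$ gives $f_d(\mathbf x)-f_d(\mathbf X)=O_{\mathbb P}(d^{-1/2})$ whenever the $f_d$ are uniformly Lipschitz on bounded sets. This includes all quadratic risks. In the setting of part~(iii), the limits $N_S$ and $N_H$ are computed by Theorem~\ref{thm:risk} below.

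The injected noise is needed. If $\sigma=0$ and the entries of $(a,w)$ are independent signs, then $\mu_S$ is discrete while $\mu_H$ has a density.

The proof has three steps. First, one step of either process differs from one step of the surrogate by $d^{-1}\cD$, where $\cD$ is a differential operator of order at most four. Second, as $d\to\infty$, the norm of $\cD$ on polynomials of degree $m$ is only $O(m)$, although its order would suggest $m^2$. This makes a perturbation series converge, so the likelihood ratios are close to polynomials of bounded degree. Third, such polynomials are functions of statistics that are asymptotically normal under all three laws.

\section{Fluctuations and Distinguishability}

\subsection{Statistical Risk}

Let $q$ be a quadratic function of the released iterates. For $s\in[t_{j-1},t_j]$, let $q_s$ be the expectation of $q(\mathbf X)$ given the first $j-1$ releases and $X_s=x$. This is again a quadratic function, determined by a linear differential equation. We write $\nabla q_s$ and $H_s$ for its gradient and Hessian in $x$. With $r=a^\top x-b$ and $\gamma=\gamma(s)$, define
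\begin{equation}\label{eq:U}
\beta_s=\frac{\gamma^2}{2\sqrt d}\Cov_{a,b}\big(r^2,a^\top H_sa\big),\qquad
U_s=r\,a^\top\nabla q_s-\frac{\gamma}{2d}\tr(\Sigma H_s)\,r^2 .
\end{equation}
Evaluating these along the surrogate, put $m_S=\int_0^{t_J}\E\beta_s\,ds$ and
\begin{align*}
V_S&=\int_0^{t_J}\gamma^2\,\E\big[\Var_{a,b}(U_s)+\sigma^2|\nabla q_s|^2\big]\,ds,\\
V_H&=\int_0^{t_J}\gamma^2\,\E\big[\rho_s\,\nabla q_s^\top\Sigma\nabla q_s+\sigma^2|\nabla q_s|^2\big]\,ds .
\end{align*}

\begin{theorem}[Risk Fluctuations]\label{thm:risk}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold.
\begin{enumerate}
\item[(i)] There is $C=C(K)$ such that, for all $p\ge2$, $d\ge d_0(p,K)$, $n\ge1$ and quadratic $q$ on $\R^d$,
\[
\Big\|\max_{k\le n}|q(x_k)-q(X_{k/d})|\Big\|_{L^p}\le C_{p,K}\,\|q\|_{C^2}\,\Lambda^2e^{Cn/d}\,d^{-1/2}.
\]
\item[(ii)] Let Assumption~\ref{as:3} hold as well, and let $q$ be quadratic on $\R^{Jd}$ with bounded $C^2$-norm. Along any subsequence on which the bounded quantities $m_S,V_S,V_H$ converge,
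\begin{align*}
\sqrt d\,\big(q(\mathbf x)-\E q(\mathbf X)\big)&\Rightarrow\N(\lim m_S,\lim V_S),\\
\sqrt d\,\big(q(\mathbf X)-\E q(\mathbf X)\big)&\Rightarrow\N(0,\lim V_H).
\end{align*}
\end{enumerate}
\end{theorem}

Part~(i) is a short martingale estimate, valid at every horizon. If $\Lambda=O(d^{c_*})$, Markov's inequality gives the bound of \citet{Lin} with $9c_*$ replaced by any exponent above $2c_*$. Part~(ii) shows that $d^{-1/2}$ cannot be improved for independent runs of the two processes. Indeed, $V_H$ is bounded below when $q$ is a unit linear form.

\subsection{Distributional Gap}

The term in $r^2$ in \eqref{eq:U} records that the length of an SGD step depends on the residual. The diffusion has no such randomness, and the difference can be detected from the released iterates.

\begin{theorem}[Failure of Distributional Equivalence]\label{thm:gap}\
\begin{enumerate}
\item[(i)] Let $J=2$ and $\tr\Sigma\ge d/K$. Let Assumptions~\ref{as:1}--\ref{as:3} hold, except that $t_2-t_1$ converges to an arbitrary $\theta\in(0,1)$. Then
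\[
1-C(K)\,\theta^{1/4}\le\liminf_{d\to\infty}\TV(\mu_S,\mu_H)\le\limsup_{d\to\infty}\TV(\mu_S,\mu_H)<1 .
\]
\item[(ii)] Let $a\sim\N(0,\Id)$, $w=0$, $\delta=0$, $\gamma=1$ and $x_0=\tilde x$. Fix $\sigma>0$, and let $J=1$ and $t_1\to t>0$. Then
\[
\TV(\mu_S,\mu_H)\longrightarrow\TV\big(\N(0,v_2(t)),\N(0,v_4(t))\big)>0,
\]
where
\[
v_\kappa(t)=\int_0^te^{-2(t-s)}\big[4(1-e^{-s})+\kappa(1-e^{-s})^2\big]\,ds .
\]
\end{enumerate}
\end{theorem}

In part~(ii) the gap survives long training: as $t\to\infty$, the limit tends to $\TV(\N(0,3),\N(0,4))\approx0.07$. In both parts one quadratic statistic detects the difference. So the conjecture also fails in the weaker reading that quadratic functions have matching fluctuations.

\section{Discussion}

In the proportional regime, noisy HSGD and its surrogate correctly predict every property of finitely many well-separated iterates that holds with probability tending to one. They can misstate probabilities strictly between zero and one. By Pinsker's inequality, the R\'enyi divergences of order at least one between $\mu_S$ and $\mu_H$ then stay away from zero as well.

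Three questions remain. First, our results do not show that the privacy formulas of \citet{Lin} are wrong, since the discrepancy may affect two neighboring runs in the same way. Those formulas need a different justification. Second, Theorem~\ref{thm:main} has no rate, and we prove it only for bounded $n/d$ and bounded $\Lambda$. Third, outside the setting of its part~(iii), we do not identify the statistics $F_i$ explicitly.

\clearpage
\appendix
\section*{Supplementary Material: Technical Proofs}

\section{Proofs for Section 3}

Throughout, $d$ is large, and ``the process'' means either noisy SGD or noisy HSGD. Constants may depend on $K$, $J$ and the fixed parameters of the statement at hand. All estimates are uniform in the step index. We write $Y=\cO(c)$ if $\|\,|Y|\,\|_{L^p}\le C_pc$ for every finite $p$. Assumption~\ref{as:1} gives, for unit vectors $e$ and matrices $B$,
\begin{equation}\label{eq:HW}
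\|a^\top e\|_{\psi_2}\le C,\qquad\langle aa^\top-\Sigma,B\rangle=\cO(|B|),\qquad\mathbb P(|a|^2>Cd)\le e^{-d}.
\end{equation}

\subsection{Preliminaries}

\begin{lemma}[Quadratic statistics]\label{lem:quad}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $\Lambda\le K$, and let $\|q\|_{C^2}\le1$. Then $q(X_t)-\E q(X_t)=\cO(e^{Ct}d^{-1/2})$. The same bound holds for $q(x_k)-\E q(X_t)$ when $t=k/d$. For $d\ge d_0(p)$, the constant in the exponent does not depend on $p$.
\end{lemma}

\begin{proof}
On a quadratic with Hessian $H$, the generator of noisy HSGD is
\[
\cL_tq=-\gamma\nabla q^\top\nabla\mathcal R+\frac{\gamma^2}{2d}\big(\rho\tr(\Sigma H)+\sigma^2\tr H\big).
\]
It is bounded in the $C^2$-norm and Lipschitz in $t$. Expand $q$ over an SGD step $x\mapsto x'$ and use \eqref{eq:HW}. With $\beta$ and $U$ formed from $q$ as in \eqref{eq:U},
\begin{equation}\label{eq:step}
\begin{aligned}
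\E q(x')&=q(x)+d^{-1}\cL_tq(x)+d^{-3/2}\beta+O(d^{-2}),\\
q(x')-\E q(x')&=-\gamma d^{-1}\big(U-\E U+\sigma\nabla q^\top Z\big)+\cO(d^{-3/2}).
\end{aligned}
\end{equation}
Also $\beta=O(1)$ and $U=\cO(1)$. Each of these four bounds carries a factor $\|q\|_{C^2}(1+|x|^2)$.

For $\chi(x)=1+|x|^2$ we get $\E\chi(x')^p\le(1+Cp/d+C_p/d^2)\chi(x)^p$. Hence $\|\chi(x_k)\|_{L^p}\le Ce^{Ct}$ for $d\ge d_0(p)$. It\^o's formula gives the same bound for $X_t$.

Let $q_s(x)=\E[q(X_t)\mid X_s=x]$. Then $\partial_sq_s=-\cL_sq_s$ and $\|q_s\|_{C^2}\le e^{Ct}$. By \eqref{eq:step}, the increments of $i\mapsto q_{i/d}(x_i)$ have conditional means $\cO(e^{Ct}d^{-3/2})$ and centered parts $\cO(e^{Ct}/d)$. Burkholder's inequality proves the claim for SGD. For HSGD, $q_s(X_s)$ is a martingale with quadratic variation $\cO(e^{Ct}/d)$.
\end{proof}

For the rest of this section Assumption~\ref{as:3} holds. Then $\rho_t$ is bounded and Lipschitz.

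\paragraph{Rescaling}
Put
\[
v=x-\tilde x,\qquad y=\sqrt d\,v,\qquad\alpha=a/\sqrt d,\qquad\hS=\Sigma/\sqrt d,\qquad r=\alpha^\top y-w .
\]
On the \emph{segment} $[t_{j-1},t_j]$ the state is $\mathbf y=(y_{k_1},\dots,y_{k_{j-1}},y)$. Only the last block moves, and it is duplicated when a new segment starts. Derivatives refer to the last block unless stated otherwise.

Let $\cK_k$ and $\cG_k$ be the transition kernels of the process and the surrogate from $t=k/d$ to $t+1/d$, and let $\cK_{k,l}=\cK_k\cdots\cK_{l-1}$. Let $\nu_k$ be the law of the surrogate's state, and write $\|\cdot\|_{\nu_k}$ for the $L^2(\nu_k)$-norm. The covariance of $\nu_k$ is at most $C\,\Id$. Call a time \emph{$\epsilon$-interior} if it is at least $\epsilon$ after the start of its segment. At such times the covariance is at least $c(\epsilon)\Id$, because of the injected noise. The weight
\[
W=1+|v|+\sqrt d\,|\rho-\rho_t|
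\]
is $\cO(1)$ under the process by Lemma~\ref{lem:quad}, and under $\nu_k$ by Gaussian concentration.

\paragraph{Gaussian polynomials}
We use the following standard facts \citep{Janson}. For a standard Gaussian vector $z$, let $I_n(T)=\langle T,\wick{z^{\otimes n}}\rangle$, where the colons denote the Wick product. For symmetric $T$, its squared $L^2$-norm is $n!|T|^2$. The product $I_n(T)I_{n'}(T')$ is a linear combination of the $I_{n+n'-2l}(T\otimes_lT')$, where $\otimes_l$ contracts $l$ slots. On polynomials of degree at most $m$, all $L^p$-norms with $p<\infty$ are equivalent, uniformly in the dimension (hypercontractivity), and $\|\partial^jg\|_{L^2}\le m^{j/2}\|g\|_{L^2}$.

A sequence of polynomials is \emph{bounded} if its degrees and Gaussian $L^2$-norms are bounded. A \emph{flattening} of a tensor is the matrix obtained by splitting its slots into two nonempty groups. A sequence of tensors is \emph{regular} if it is bounded and all its flattenings tend to zero in operator norm. Bounded vectors and $\hS$ are regular. Regularity is preserved by symmetrization and by applying bounded matrices to the slots.

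\begin{lemma}[Moment tensors]\label{lem:tensor}
For $\phi=\phi(a,w)=\cO(1)$, let $T_n[\phi]=d\,\E[\phi\,\alpha^{\otimes n}]$. Then $|T_n[\phi]|\le Cd^{1-n/4}$, and
\[
T_2=(\E\phi)\Sigma+R_2,\qquad T_3=\sum\E[\phi a]\otimes\hS+R_3,\qquad T_4=(\E\phi)\sum\hS\otimes\hS+R_4 .
\]
The sums run over the three placements of the slots, $R_2$ is bounded, and $R_3,R_4$ are regular.
\end{lemma}

\begin{proof}
Suppose that random vectors $\xi_i$ satisfy $e^\top\xi_i=\cO(d^{-1/2})$, uniformly over unit vectors $e$. Then $\xi_i=\cO(1)$. For any random tensor $\eta$, with primes denoting an independent copy, Cauchy--Schwarz gives
\begin{equation}\label{eq:copy}
\big|\E\,\eta\otimes\xi_1\otimes\dots\otimes\xi_n\big|^2=\E\Big[\langle\eta,\eta'\rangle\prod_i\xi_i^\top\xi_i'\Big]\le Cd^{-n/2}\,\E|\eta|^2 .
\end{equation}
This bounds $|T_n|$. For $|e|=|B|=|B'|=1$, \eqref{eq:HW} gives $\langle R_2,B\rangle=O(1)$ and
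\begin{align*}
\langle T_3,e\otimes B\rangle&=\E[\phi\,a^\top e]\,\langle\hS,B\rangle+O(d^{-1/2}),\\
\langle T_4,B\otimes B'\rangle&=(\E\phi)\langle\hS,B\rangle\langle\hS,B'\rangle+O(d^{-1/2}).
\end{align*}
Contracting one slot of $T_4$ with $e$ gives $d^{-1/2}T_3[\phi\,a^\top e]$, which has norm $O(d^{-1/2})$. In each of these flattenings, the remaining placements split a factor $\hS$ between the two groups, so they have operator norm $O(d^{-1/2})$.
\end{proof}

\subsection{Smoothing by the injected noise}

Call $u$ \emph{$c$-smooth} if it is the convolution, in the last block, of a measurable function bounded by one with $\N(0,c\,\Id)$. Bessel's inequality gives $|\nabla^ju|\le\sqrt{j!}\,c^{-j/2}$. The kernel $\cG_k$ preserves $c$-smoothness, since it acts by a contraction followed by an independent shift.

\begin{lemma}[Affine representation]\label{lem:affine}
Between steps $k<l$ of a segment, the process can be realized as a random affine map, independent of $y_k$, whose linear part satisfies $\|M_{k,l}\|=\cO(1)$. If $l-k\ge\epsilon d$ and $|f|\le1$, then $\cK_{k,l}f$ is uniformly within $e^{-d/2}$ of a $c(\epsilon)$-smooth function.
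\end{lemma}

\begin{proof}
The linear part of an SGD step is $(1-\gamma\delta/d)\Id-\gamma\alpha\alpha^\top$. It maps a unit vector $e$ to a vector of squared norm at most $1+\gamma^2|\alpha|^2(a^\top e)^2/d$. Hence each column of $M_{k,l}$ is $\cO(1)$.

Work on the event that all $|\alpha_i|\le C$. Then $\max_n\ln|M_{k,n}e|^2\le Cd^{-1}\sum_i(a_i^\top e_i)^2$ for predictable unit vectors $e_i$. Moreover $\E\exp(c\sum_i(a_i^\top e_i)^2)\le2^{l-k}$. A union bound over a $1/2$-net of the sphere shows that
\begin{equation}\label{eq:M}
\max_{k\le n\le l}\|M_{k,n}\|\le C
\end{equation}
with probability at least $1-e^{-d/2}$. With the bound on the columns, this gives $\|M_{k,l}\|=\cO(1)$.

Given the data, $y_l$ is Gaussian with covariance
\[
Q=\frac{\sigma^2}{d}\sum_{n=k}^{l-1}\gamma(n/d)^2M_{n+1,l}M_{n+1,l}^\top .
\]
Since $M_{k,l}=M_{n+1,l}M_{k,n+1}$, \eqref{eq:M} implies $Q\succeq c(\epsilon)M_{k,l}M_{k,l}^\top$. On this event we may therefore move a $\N(0,c(\epsilon)\Id)$ portion of the noise onto $y_k$. This proves the smoothness claim.

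For HSGD, replace the noise in the equation for $y$ by
\[
\gamma d^{-1/2}\Sigma^{1/2}(d\mathbf B)\Sigma^{1/2}y+\gamma(\E w^2\,\Sigma)^{1/2}dB'+\gamma\sigma\,dB .
\]
Here $\mathbf B$ is a $d\times d$ matrix, and all entries of $\mathbf B,B',B$ are independent Brownian motions. The generator is unchanged, and the equation is now affine. Along its linear flow, $\ln|Me|^2$ has drift at most $C$ and quadratic variation at most $C/d$. The exponential martingale inequality and the same net give \eqref{eq:M}, now over all intermediate times, and the moment bound. Condition on $(\mathbf B,B')$ and conclude as before, with an integral in place of the sum.
\end{proof}

In particular, $\cK_k$ does not increase the degree of a polynomial.

Put $L=d^{1/200}$. Call a random vector $\xi$ \emph{spread} if $\E|\xi|^8\le d^C$ and there is an event $E$, with $\mathbb P(E^c)$ smaller than every power of $1/d$, such that
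\[
|\xi|1_E\le L,\qquad\|1_E\,e^\top\xi\|_{\psi_2}\le Ld^{-1/2}\quad\text{for all unit vectors }e .
\]

\begin{lemma}[Gaussian mixtures]\label{lem:mix}
Let $\xi,\zeta$ be spread and possibly dependent, with $|\zeta|^2\le1-d^{-2}$. Let $h_j=\E(\xi+\mathrm iZ_0\zeta)^{\otimes j}$, where $Z_0$ is an independent standard normal scalar. The density of the mixture $\E\,\N(\xi,\Id-\zeta\zeta^\top)$ relative to $\N(0,\Id)$ is within $O(d^{-9/8})$ of $\sum_{j\le4}I_j(h_j)/j!$ in $L^1(\N(0,\Id))$.
\end{lemma}

\begin{proof}
Set $\xi=\zeta=0$ outside the two good events. This changes both sides by less than any power of $1/d$. Let $\ell$ be the relative density of $\N(\xi,\Id-\zeta\zeta^\top)$. A Gaussian integral gives
\[
\|\ell\|_{L^2}^2\le(1-|\zeta|^4)^{-1/2}e^{|\xi|^2}\le de^{L^2}.
\]
Under this Gaussian law, $e^{\theta^\top z-|\theta|^2/2}$ has mean $\E_{Z_0}e^{\theta^\top(\xi+\mathrm iZ_0\zeta)}$. So the component of $\ell$ of degree $j$ is $\ell_j=I_j(\E_{Z_0}(\xi+\mathrm iZ_0\zeta)^{\otimes j})/j!$.

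Take an independent copy. Let $\lambda$ be the largest absolute inner product between one of $\xi,\zeta$ and one of $\xi',\zeta'$. Then
\[
|\langle\ell_j,\ell_j'\rangle|\le\frac{\lambda^j}{j!}\big(\E(1+|Z_0|)^j\big)^2\le(C\lambda)^j,\qquad\mathbb P(\lambda>d^{-9/20})\le8e^{-d^{2/25}}.
\]
Therefore
\[
\Big\|\E\sum_{j\ge5}\ell_j\Big\|_{L^2}^2=\E\sum_{j\ge5}\langle\ell_j,\ell_j'\rangle\le Cd^{-9/4}+8d\,e^{d^{1/100}-d^{2/25}}.\qedhere
\]
\end{proof}

\subsection{One-step expansions}

Fix the current state. Define random vectors with a common mean by
\[
\xi^S=-\gamma r\alpha,\qquad
\xi^H\sim\N\Big(-\frac{\gamma\Sigma v}{\sqrt d},\frac{\gamma^2\rho\,\Sigma}{d}\Big),\qquad
\xi^G\sim\N\Big(-\frac{\gamma\Sigma v}{\sqrt d},\frac{\gamma^2\rho_t\Sigma}{d}\Big).
\]
With $\star=S$ or $H$ according to the process, let $D_j=d\,[\E(\xi^\star)^{\otimes j}-\E(\xi^G)^{\otimes j}]$. The Gaussian moments are
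\begin{equation}\label{eq:gm}
\begin{aligned}
d\,\E(\xi^G)^{\otimes2}&=\gamma^2\rho_t\Sigma+\gamma^2(\Sigma v)^{\otimes2},\\
d\,\E(\xi^G)^{\otimes3}&=-\gamma^3\rho_t\textstyle\sum\Sigma v\otimes\hS+O(W^Cd^{-1/2}),\\
d\,\E(\xi^G)^{\otimes4}&=\gamma^4\rho_t^2\textstyle\sum\hS\otimes\hS+O(W^Cd^{-1/2}).
\end{aligned}
\end{equation}
The same formulas hold for $\xi^H$ with $\rho$ in place of $\rho_t$. Since $|\rho-\rho_t|\,|\Sigma|\le CW$, Lemma~\ref{lem:tensor} with $\phi=(r/W)^j$ shows that $|D_j|\le CW^C$ for $j=2,3,4$.

\begin{lemma}[Expansion on test functions]\label{lem:taylor}
Let $u$ be $c$-smooth and put $N_u=1$, or let $u$ be a polynomial of degree at most $m$ and put $N_u=\sum_{j\ge1}|\nabla^ju|$. Then, pointwise,
\begin{align*}
|\cG_ku-u|&\le Cd^{-1/4}W^CN_u,\\
\Big|\cK_ku-\cG_ku-\frac1d\sum_{j=2}^4\frac1{j!}\langle D_j,\nabla^ju\rangle\Big|&\le Cd^{-9/8}W^CN_u .
\end{align*}
\end{lemma}

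\begin{proof}
We suppress factors $W^C$. Let $\xi$ be the increment of $y$ under any of the three dynamics. Then $e^\top\xi=\cO(d^{-1/2})$ for unit $e$. By \eqref{eq:copy},
\begin{equation}\label{eq:xi}
|\E\xi^{\otimes j}|=O(d^{-j/4}).
\end{equation}
We first claim that
\begin{equation}\label{eq:T4}
\E u(y+\xi)=\sum_{j\le4}\frac1{j!}\langle\E\xi^{\otimes j},\nabla^ju(y)\rangle+O(d^{-9/8}N_u).
\end{equation}
For polynomials this follows from \eqref{eq:xi}. For smooth $u$ we may assume $|v|\le d^{1/1000}$, as otherwise the factor $W^C$ makes the claim trivial. Then \eqref{eq:T4} is Lemma~\ref{lem:mix} with $\zeta=0$, provided that $\xi/\sqrt c$ is spread.

For SGD, use the event on which $|r|\le d^{1/500}$ and $|a|,|Z|\le C\sqrt d$. For a diffusion, stop when $|v|$ reaches $2d^{1/1000}$. The stopped $e^\top\xi$ has drift $O(d^{1/1000-1/2})$ and quadratic variation $O(d^{1/500-1})$, which gives the sub-Gaussian bound. By the exponential martingale inequality and a net, the stopped increment stays below $Cd^{1/1000}$ with probability at least $1-e^{-d}$. On that event the stopping does not occur. This proves \eqref{eq:T4}, and with it the first assertion.

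Let $\xi^0=-\gamma d^{-1/2}(\delta x+\sigma Z)$, independent of $\xi^S,\xi^H,\xi^G$. The SGD increment is $\xi^S+\xi^0$. Freezing the coefficients of the two diffusions gives increments distributed as $\xi^H+\xi^0$ and $\xi^G+\xi^0$.

We next bound the cost of freezing. During one step, It\^o's formula shows that $\rho$ changes by $\cO(1/d)$. As $\sigma\ge1/K$, the diffusion coefficient of $y$ changes by $\cO(1/d)$ in operator norm. The drift of $y$ changes by $\cO(1)$, and its mean by $O(d^{-1/2})$. So the error in the increment is $\cO(1/d)$ and has mean $O(d^{-3/2})$. Taking this error as $\eta$ in \eqref{eq:copy}, we see that each of the first four moment tensors changes by $O(d^{-5/4})$.

Finally, expand $\E(\xi^\star+\xi^0)^{\otimes j}-\E(\xi^G+\xi^0)^{\otimes j}$ for $j\le4$. We have $D_0=D_1=0$, and the moments of $\xi^0$ of positive order are $O(d^{-1/4})$. The difference is thus $D_j/d+O(d^{-5/4})$. Insert this in \eqref{eq:T4}.
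\end{proof}

The next lemma is the main estimate. Its constant $C_\epsilon$ does not depend on the degree.

\begin{lemma}[Linear growth in the degree]\label{lem:D}
At $\epsilon$-interior times there are polynomial tensors $D_j^\circ$, with $D_j-D_j^\circ=\cO(d^{-1/4})$ under $\nu_k$, that have the following property. Let $\cD_k=\sum_{j=2}^4\langle D_j^\circ,\nabla^j\rangle/j!$, and let $\cD_k^*$ be its formal adjoint in $L^2(\nu_k)$. If $\deg g\le m$ and $d\ge d_0(m,\epsilon)$, then
\[
\deg\cD_k^*g\le m+4,\qquad\|\cD_k^*g\|_{\nu_k}\le C_\epsilon(m+1)\|g\|_{\nu_k}.
\]
For HSGD, $\cD_k$ is exactly the difference between its generator and that of the surrogate, and the bound holds at all real $\epsilon$-interior times.
\end{lemma}

\begin{proof}
\emph{Step 1: the coefficients.} Under $\nu_k$, write $y=\sqrt d\,\bar v+\tilde y$ with $\tilde y\sim\N(0,V)$. Let $\phi_l=\E_{\tilde y}r^l$, which is a function of $(a,w)$ of size $\cO(1)$. Expanding $r^j$ in Wick powers of $\tilde y$ gives
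\[
d\,\E(\xi^S)^{\otimes j}=(-\gamma)^j\sum_{i\le j}\binom ji\,T_{i+j}[\phi_{j-i}]\big(\wick{\tilde y^{\otimes i}},\cdot\big).
\]
By Lemma~\ref{lem:tensor}, the terms with $i+j\ge5$ are $\cO(d^{-1/4})$. We discard them, together with the remainders in \eqref{eq:gm}. Since $\E\phi_2=\rho_t$, the unbounded term $\gamma^2\rho_t\Sigma$ cancels in $D_2$. In \eqref{eq:gm}, substitute $\Sigma v=\Sigma\bar v+\hS\tilde y$, and discard the Wick correction $\hS V\hS=O(d^{-1/2})$.

For HSGD we discard $D_3,D_4=\cO(d^{-1/2})$ and keep
\[
D_2=\gamma^2(\rho-\rho_t)\Sigma=\gamma^2\big(2\bar v^\top\Sigma\tilde y+\langle\hS,\wick{\tilde y^{\otimes2}}\rangle\big)\hS .
\]
In both cases $\cD_k$ is a sum of boundedly many operators $\langle T,\wick{\tilde y^{\otimes i}}\otimes\nabla^j\rangle$ with $j\ge2$ and $i+j\le4$. Up to a permutation of its slots, each $T$ is
\begin{center}
(a) a bounded tensor of order two,\quad(b) regular,\quad or (c) a product of two regular tensors.
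\end{center}

\emph{Step 2: normal ordering.} Whiten the whole state to a standard Gaussian vector $z$. This applies bounded matrices to the slots, so the types (a)--(c) are preserved. Let $\partial$ be the gradient in $z$ and let $\partial^*=z-\partial$. Multiplication by $\wick{z^{\otimes i}}$ is $(\partial^*+\partial)^{\otimes i}$ with every $\partial^*$ placed on the left. Hence $\cD_k$ is a sum of boundedly many operators
\[
A_T=\langle T,(\partial^*)^{\otimes l}\otimes\partial^{\otimes(n-l)}\rangle,\qquad n\le4,\quad l\le n-l .
\]
These lower the degree by an amount between zero and four. Since $\langle g',A_Tg\rangle=\E\langle T,\partial^lg'\otimes\partial^{n-l}g\rangle$, the norm of $A_T$ on degree at most $m$ is bounded by
\begin{equation}\label{eq:crude}
m^{n/2}\|T\|_{l\mid n-l}.
\end{equation}
Here $\|T\|_{l\mid n-l}$ is the operator norm of the flattening, or $|T|$ if $l=0$. Thus type~(a) has norm at most $Cm$. Also, $A_T$ has norm $o(1)$ for fixed $m$ whenever a regular factor of $T$ meets both $\partial$ and $\partial^*$.

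\emph{Step 3: regular tensors.} Let $A=\langle R,\partial^{\otimes n}\rangle$ with $R$ regular. We may assume that $R$ is symmetric. The relations $\partial_i\partial_j^*-\partial_j^*\partial_i=1_{i=j}$ give
\[
AA^*=A^*A+n!|R|^2+\sum_{l=1}^{n-1}l!\binom nl^2\big\langle R\otimes_lR,\ (\partial^*)^{\otimes(n-l)}\otimes\partial^{\otimes(n-l)}\big\rangle .
\]
The relevant flattening of $R\otimes_lR$ has norm $\|R\|_{l\mid n-l}^2$. By the argument for \eqref{eq:crude}, the last sum is $o(1)$ in every fixed degree.

Let $b_m$ be the norm of $A$ on degree at most $m$. The norm of $A^*$ on that space is $b_{m+n}$. Hence $b_{m+n}^2\le b_m^2+C+o(1)$, while $b_m=0$ for $m<n$. So $b_m\le C\sqrt m$ for $d\ge d_0(m,\epsilon)$.

Every $A_T$ not covered in Step~2 is a composition of at most two operators of the form $A$ or $A^*$. Therefore $\cD_k$ has norm at most $C_\epsilon(m+1)$ on degree at most $m$. The claims about $\cD_k^*$ follow by duality.
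\end{proof}

Just before a release, too little noise remains to smooth the test function. There we use the smoothness of the measure instead.

\begin{lemma}[One step in total variation]\label{lem:tv}
At $\epsilon$-interior times, if $\deg g\le m$, then
\[
\|(g\nu_k)(\cK_k-\cG_k)\|_1\le C_{m,\epsilon}\|g\|_{\nu_k}/d .
\]
\end{lemma}

\begin{proof}
\emph{HSGD.} Take a smooth, compactly supported $f$ with $|f|\le1$. Let $u_s$ be its backward evolution under HSGD from time $t+1/d$. By the affine representation, $u_s$ has bounded derivatives. Write the forward evolution of $g\nu_k$ under the surrogate as $g_s\nu_{(s)}$, where $\nu_{(s)}$ is the surrogate's law at time $s$. As a Gaussian conditional expectation of $g$, the polynomial $g_s$ has no larger degree or norm. Now
\[
\frac d{ds}\int u_sg_s\,d\nu_{(s)}=-\int u_s\,\cD_{(s)}^*g_s\,d\nu_{(s)},
\]
and Lemma~\ref{lem:D} gives the claim.

\emph{SGD.} Fix $c>0$ and $y_0$, and let $\bar W=\E W(y_0+\sqrt cZ)$. We first prove
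\begin{equation}\label{eq:iso}
\|\N(y_0,c\,\Id)(\cK_k-\cG_k)\|_1\le C\bar W^C/d .
\end{equation}
Let $v_0$ and $r_0$ be the values of $v$ and $r$ at $y_0$. Jensen's inequality gives
\[
|v_0|\le\bar W,\qquad|\E r_0^2+c\tr\Sigma/d-\rho_t|\le\bar W/\sqrt d .
\]
We may again assume $|v_0|\le d^{1/1000}$. Put $\lambda=1-\gamma\delta/d$ and
\[
y_1=\lambda y_0-\frac{\gamma\delta\tilde x}{\sqrt d},\qquad c_1=c\lambda^2+\frac{\gamma^2\sigma^2}d,\qquad\kappa=c(\gamma^2|\alpha|^2-2\lambda\gamma).
\]
Given $(a,w)$, the SGD step produces $\N(y_1-\gamma r_0\alpha,\ c_1\Id+\kappa\alpha\alpha^\top)$. This covariance is at least $(\gamma^2\sigma^2/d)\Id$. Center at $y_1$ and divide by $\sqrt{c_1}$. With an independent standard normal scalar $Z_1$, Lemma~\ref{lem:mix} applies to
\[
\xi=c_1^{-1/2}\big(-\gamma r_0+\sqrt{\kappa_+}\,Z_1\big)\alpha,\qquad\zeta=\sqrt{\kappa_-/c_1}\;\alpha .
\]
Here $h_2=c_1^{-1}\E[(\gamma^2r_0^2+\kappa)\alpha\alpha^\top]$. Lemma~\ref{lem:tensor} shows that, up to errors $O(\bar W^C/d)$,
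\[
h_1=-\frac{\gamma\Sigma v_0}{\sqrt{c_1d}},\qquad h_2=\frac{\gamma^2\rho_t-2c\gamma}{c_1d}\,\Sigma,\qquad h_3=h_4=0 .
\]
In the same coordinates the surrogate step produces $\N(b,\Id+B)$, where $b=h_1$ and $B=h_2$ up to such errors. Its relative density has squared $L^2$-norm $\det(\Id-B^2)^{-1/2}\exp(b^\top(\Id-B)^{-1}b)$. Expanding this expression shows that the density equals $1+I_1(b)+I_2(B)/2$ up to $O(|b|^2+|B|^2)=O(\bar W^2/d)$ in $L^2$. The two expansions agree, which proves \eqref{eq:iso}.

Now let $c$ be half the lower bound on the covariance of $\nu_k$. Then $\nu_k$ is the convolution, in the last block, of a uniformly nondegenerate Gaussian law $\nu'$ with $\N(0,c\,\Id)$. The Hermite expansion writes $g\nu_k$ as a constant-coefficient differential operator, acting on all blocks, applied to $\nu_k$. Its coefficient tensors are $O(\|g\|_{\nu_k})$. Applying the same operator to $\nu'$ gives $g'\nu'$, where $\|g'\|_{L^2(\nu')}\le C\|g\|_{\nu_k}$ and $g\nu_k=(g'\nu')*\N(0,c\,\Id)$. Integrate \eqref{eq:iso} against $|g'|\nu'$, and use Cauchy--Schwarz and the moment bounds on $W$ under $\nu_k$.
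\end{proof}

\subsection{The likelihood ratio is nearly a polynomial}

The law $\nu_k$ degenerates at the start of a segment. For $\epsilon<1/(3K)$ we therefore define the \emph{$\epsilon$-hybrid}. It uses $\cG_k$ for the first $\lceil\epsilon d\rceil$ steps of each segment, and $\cK_k$ otherwise. Let $\mu$ and $\mu^\epsilon$ be the laws of the releases of the process and the hybrid.

\begin{lemma}\label{lem:hybrid}
We have $\|\mu-\mu^\epsilon\|_1\le C\epsilon+o(1)$, where $C$ does not depend on $\epsilon$.
\end{lemma}

\begin{proof}
Replace the steps one at a time, starting from the last. Each replaced step is followed, within its segment, by surrogate steps and then by at least $d/(2K)$ steps of the process. By Lemma~\ref{lem:affine}, the conditional expectation of a test function bounded by one is within $e^{-d/2}$ of a $c$-smooth function, with $c$ independent of $\epsilon$. The past is that of the unmodified process, so $W=\cO(1)$. By Lemma~\ref{lem:taylor}, each replacement costs $O(1/d)$.
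\end{proof}

\begin{lemma}[Polynomial approximation]\label{lem:poly}
For each $\theta>0$ there is a bounded sequence of polynomials $g$ such that $\limsup_d\|\mu-g\nu\|_1\le\theta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hybrid} it suffices to treat $\mu^\epsilon$. Define $\cG_n^*$ by $(g\nu_n)\cG_n=(\cG_n^*g)\nu_{n+1}$. It is a Gaussian conditional expectation, so it increases neither degrees nor norms. This handles the surrogate steps.

Let $\tau=1/(16C_\epsilon)$, with $C_\epsilon$ from Lemma~\ref{lem:D}. Divide the other steps into boundedly many intervals $[k,l]$, each inside a segment, with $l-k\le\tau d$. Markov kernels contract $\|\cdot\|_1$. It is therefore enough to prove the following: for any bounded sequence $g$, the measure $(g\nu_k)\cK_{k,l}$ can be approximated to any fixed accuracy by $g'\nu_l$, with $g'$ a bounded sequence.

Let $\deg g\le m$ and $\|g\|_{\nu_k}\le1$. Put $g_k^{(0)}=g$, $g_k^{(i)}=0$ for $i\ge1$, and $g_n^{(-1)}=0$. Define
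\begin{equation}\label{eq:dyson}
g_{n+1}^{(i)}=\cG_n^*\big(g_n^{(i)}+d^{-1}\cD_n^*g_n^{(i-1)}\big).
\end{equation}
Then $\deg g_n^{(i)}\le m+4i$. For fixed $i$ and large $d$, Lemma~\ref{lem:D} gives
\[
\|g_n^{(i)}\|_{\nu_n}\le\frac{(C_\epsilon\tau)^i}{i!}\prod_{s=1}^i(m+4s)\le(4C_\epsilon\tau)^i\binom{m+i}{i}\le2^{m-i}.
\]
Fix $i_*$, and let $g_n=\sum_{i\le i_*}g_n^{(i)}$. For $|f|\le1$, put $u_n=\cK_{n,l}f$. Writing $u=u_{n+1}$, we have
\begin{align*}
\int u_ng_n\,d\nu_n-\int u\,g_{n+1}\,d\nu_{n+1}
&=\int\Big[(\cK_nu-\cG_nu)\,g_n-\frac1d\,(\cG_nu)\,\cD_n^*g_n\Big]d\nu_n\\
&\quad+\frac1d\int(\cG_nu)\,\cD_n^*g_n^{(i_*)}\,d\nu_n .
\end{align*}
The second terms sum to at most $(m+4i_*+1)2^{m-i_*}$ in absolute value. The first term is always $O(1/d)$, by Lemmas~\ref{lem:D} and~\ref{lem:tv}.

Fix $\epsilon'>0$ and suppose that $l-n-1\ge\epsilon'd$. By Lemma~\ref{lem:affine} we may take $u$ to be $c(\epsilon')$-smooth. Integration by parts in the last block gives $\int(\cD_nu)g_n\,d\nu_n=\int u\,\cD_n^*g_n\,d\nu_n$. The two bounds of Lemma~\ref{lem:taylor} then show that the first term is $O(d^{-9/8})$.

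So the first terms sum to at most $C\epsilon'+o(1)$, uniformly in $f$, with $C$ independent of $\epsilon'$. Letting $\epsilon'\to0$,
\[
\limsup_d\|(g\nu_k)\cK_{k,l}-g_l\nu_l\|_1\le(m+4i_*+1)2^{m-i_*}.
\]
The right side tends to zero as $i_*\to\infty$.
\end{proof}

\subsection{Gaussian limits}

A \emph{regular statistic} is a finite sum of terms $I_n(R)$, with $n\ge1$ and $R$ regular, written in coordinates that whiten $\nu$.

\begin{lemma}[Central limit theorem]\label{lem:clt}
Under each of $\mu_S,\mu_H,\nu$, the laws of a regular statistic $F$ are tight, and all their limit points are Gaussian, possibly degenerate.
\end{lemma}

\begin{proof}
It suffices to treat the $\epsilon$-hybrid. Indeed, Lemma~\ref{lem:hybrid} then gives tightness under $\mu$, and each limit point is within $C\epsilon$ of a Gaussian law for every $\epsilon$. The proof also covers $\nu$, by using surrogate steps throughout.

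\emph{Step 1: transfer of moments.} Let $g$ have bounded degree. Jensen's inequality gives $\|\cG_kg\|_{\nu_k}\le\|g\|_{\nu_{k+1}}$. Lemma~\ref{lem:taylor} and hypercontractivity give $\|g-\cG_kg\|_{\nu_k}\le Cd^{-1/4}\sum_{j\ge1}\|\nabla^jg\|_{\nu_k}$. Both bounds extend to tensor-valued $g$ by summing squares. Induction on the degree yields
\begin{equation}\label{eq:shift}
d^{1/4}\|g-\cG_kg\|_{\nu_k}+\sum_{j\ge1}\|\nabla^jg\|_{\nu_k}\le C\sum_{j\ge1}\|\nabla^jg\|_{\nu_{k+1}}.
\end{equation}
At interior times the right side is at most $C\|g\|_{\nu_{k+1}}$. Lemma~\ref{lem:taylor} then gives $\|\cK_kg\|_{\nu_k}\le(1+C/d)\|g\|_{\nu_{k+1}}$. Iterate this, and apply it to powers of $g$. For the hybrid started from $\nu_k$ at any step $k\le l$, we obtain
\begin{equation}\label{eq:transfer}
g(\mathbf y_l)=\cO(\|g\|_{\nu_l}).
\end{equation}
In particular, $W=\cO(1)$ under the hybrid.

\emph{Step 2: small flattenings.} In this step derivatives are taken in all blocks. For a symmetric tensor $T$ of order $j\in\{2,3\}$, write $[T]=\|T\|_{1\mid j-1}$. Let $B$ be this flattening of $\nabla^jI_n(R)$, where $n\ge j$. By the product formula, the Wick coefficients of $BB^\top$ are bounded images of the tensors $R\otimes_lR$ with $j-1\le l\le n-1$. These have norm at most $|R|\,\|R\|_{l\mid n-l}=o(1)$. Since $\|B\|^4\le|BB^\top|^2$, \eqref{eq:transfer} shows that $[\nabla^jF]\to0$ in $L^4$ under the hybrid, started from any $\nu_k$.

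Let $P_k(\mathbf y)$ be the expectation of $F$ for the hybrid started at $\mathbf y$ at step $k$. It is a polynomial of bounded degree. By Lemma~\ref{lem:affine}, $\nabla^jP_k=\E[(M^\top)^{\otimes j}\nabla^jF]$ for a random matrix with $\|M\|=\cO(1)$. Hence, under $\nu_k$,
\[
\nabla^jP_k=\cO(1)\ \text{ for all }j,\qquad[\nabla^2P_k]+[\nabla^3P_k]\to0\ \text{ in }L^2 .
\]
By \eqref{eq:shift} and Jensen's inequality, the same holds for $P_{k+1}$ under $\nu_k$.

\emph{Step 3: the martingale.} Put $P=P_{k+1}$. The increment of the martingale $P_k(\mathbf y_k)$ is
\[
\Delta_k=\sum_{j\ge1}\frac1{j!}\big\langle\nabla^jP(\mathbf y_k),\ \xi^{\otimes j}-\E[\xi^{\otimes j}\mid\mathbf y_k]\big\rangle .
\]
For a fixed tensor $T$ and a given state, $\E\langle T,\xi^{\otimes j}\rangle^{2p}=\langle T^{\otimes2p},\E\xi^{\otimes2pj}\rangle$. By \eqref{eq:xi} and \eqref{eq:transfer}, the terms with $j\ge3$ are therefore $\cO(d^{-3/4})$. For $j\le2$, use \eqref{eq:HW} and the freezing estimate from Lemma~\ref{lem:taylor}. Up to $\cO(d^{-1/4})$, we find that $\sqrt d\,\Delta_k$ is the conditionally centered version of
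\[
-\gamma\nabla P^\top(ra+\sigma Z)+\frac{\gamma^2}2\,r^2\langle\hS,\nabla^2P\rangle
\]
for an SGD step. For an HSGD step it is $\gamma\nabla P^\top(\rho\Sigma+\sigma^2\Id)^{1/2}Z$. For a surrogate step, $\rho_t$ replaces $\rho$.

The conditional variance $\Psi_k(\mathbf y)$ of this expression is a polynomial of bounded degree. It is a function of $(v,\nabla P,\langle\hS,\nabla^2P\rangle)$ whose local Lipschitz constant grows polynomially, uniformly in $d$. The derivatives of these three arguments in $\mathbf y$ have operator norms at most $d^{-1/2}$, $[\nabla^2P]$ and $C[\nabla^3P]$. The Gaussian Poincar\'e inequality and Step~2 give $\Var_{\nu_k}\Psi_k\to0$, uniformly in $k$.

By \eqref{eq:transfer}, the sum of the conditional variances of the $\Delta_k$ is a bounded deterministic number plus $o_{\mathbb P}(1)$. Also $\sum_k\E\Delta_k^4=O(1/d)$, and the mean of $F$ is bounded. The martingale central limit theorem \citep[Corollary~3.1]{HH} gives a Gaussian limit along any subsequence on which this number and the mean converge.
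\end{proof}

The following is a sequential form of the regularity lemma of \citet{DS}; compare \citet{HMP}. We include a proof of the version we need.

\begin{lemma}[Regularity]\label{lem:reg}
Given countably many bounded sequences of polynomials, there are a subsequence of dimensions and regular statistics $F_1,F_2,\dots$ with the following property. For each given sequence $g$ and each $\theta>0$, some fixed polynomial $\pi$ in finitely many variables satisfies $\limsup_d\|g-\pi(F_1,F_2,\dots)\|_{L^2(\nu)}\le\theta$.
\end{lemma}

\begin{proof}
First take all limits along a free ultrafilter on the set of dimensions. We prove the statement by induction on the degree, with approximants whose degree in $z$ is no larger than that of $g$. Constants are replaced by their limits.

Bounded sequences of symmetric tensors of order $n$, modulo null sequences, form a Hilbert space under $\lim\langle T,T'\rangle$. Consider the closed span of the symmetrized products $A\otimes B$ of bounded sequences of positive orders. A sequence orthogonal to this span is regular, as one sees by testing it on the top singular vectors of its flattenings. So any $I_n(T)$ is a regular statistic plus a limit of finite sums of terms $I_n(A\otimes B)$. By the product formula, each such term is $I(A)I(B)$ plus a bounded sequence of degree less than $n$. The induction hypothesis and hypercontractivity complete the step.

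Only countably many limits are used. They can all be realized along one subsequence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(i) and (ii)}]
Because of the injected noise, $\mu_S$ and $\mu_H$ have densities $L_S$ and $L_H$ relative to $\nu$. Start from any sequence of dimensions. By Lemmas~\ref{lem:poly} and~\ref{lem:reg}, there are a subsequence, regular statistics $F=(F_i)_{i\ge1}$ and fixed polynomials $\pi_{\star,n}$ such that
\[
\limsup_d\|L_\star-\pi_{\star,n}(F)\|_{L^1(\nu)}\le1/n,\qquad\star\in\{S,H\}.
\]
Apply Lemma~\ref{lem:clt} to finite linear combinations of the $F_i$. Along a further subsequence, the laws of $F$ under $\mu_S,\mu_H,\nu$ converge to Gaussian measures $N_S,N_H,N_G$ on $\R^{\mathbb N}$. Under $\nu$ all moments converge as well, by hypercontractivity.

It follows that $(\pi_{\star,n})_n$ is Cauchy in $L^1(N_G)$. Let $\ell_\star$ be its limit. Testing against bounded continuous functions of finitely many coordinates gives $N_\star=\ell_\star N_G$. Moreover, under $\nu$ the pair $(L_S,L_H)$ is uniformly integrable and converges in law to $(\ell_S,\ell_H)$.

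Two Gaussian measures on $\R^{\mathbb N}$ are either equivalent or mutually singular; this is the Feldman--H\'ajek dichotomy \citep[Theorem~2.7.2]{Bogachev}. Hence $\ell_S,\ell_H>0$ almost surely. Uniform integrability shows that $\nu(E_d)\to0$ implies $\mu_\star(E_d)\to0$. The converse follows from $\nu(E_d)\le\nu(L_\star<\eta)+\mu_\star(E_d)/\eta$, by letting $d\to\infty$ and then $\eta\to0$. Since the initial sequence was arbitrary, (i) holds. Finally,
\[
\TV(\mu_S,\mu_H)=\tfrac12\E_\nu|L_S-L_H|\longrightarrow\tfrac12\E_{N_G}|\ell_S-\ell_H|=\TV(N_S,N_H)<1.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(iii)}]
We first simplify the tensors in Lemma~\ref{lem:D}. Let $\mathrm{He}_n(\omega)$ be the Hermite tensor of order $n$. Then
\[
\sqrt d\,R_3=S^{\otimes3}\E[\phi\,\mathrm{He}_3(\omega)],\qquad
d\,R_4=S^{\otimes4}\E\Big[\phi\Big(\mathrm{He}_4(\omega)+\sum\Id\otimes\mathrm{He}_2(\omega)\Big)\Big],
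\]
where the sum runs over six placements. Apart from the $d$ diagonal entries of $\mathrm{He}_4$, the entries of these Hermite tensors are products of centered functions of distinct coordinates. Each such entry is orthogonal to all but boundedly many of the others. Bessel's inequality gives $|R_3|+|R_4|=O(d^{-1/2})$, so these tensors may be discarded from $\cD_k$.

Next, $\phi_2=(a^\top\bar v-w)^2+\alpha^\top V\alpha$, and the last term has variance $O(1/d)$. With $u=S^\top\bar v$, this gives
\[
R_2=S\Big(2uu^\top+\operatorname{diag}\big((\E\omega_i^4-3)u_i^2\big)\Big)S^\top+O(d^{-1/2}).
\]
We discard the error. The main term has bounded trace norm, so it is a convex combination of tensor products of two bounded vectors.

Call a tensor \emph{simple} if, up to a permutation of its slots, it is a product of bounded scalars, bounded vectors, and matrices of operator norm $O(d^{-1/2})$. All tensors in $\cD_k$ are now convex combinations of simple ones. A contraction of two simple tensors is simple: a closed loop contains at least two matrices and so has bounded trace. In whitened coordinates, any product of operators $\cG_n^*$ applies a matrix of norm at most one to each slot.

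By \eqref{eq:dyson}, the polynomials constructed in Lemma~\ref{lem:poly} are therefore convex combinations of terms $I_n(T)$ with $T$ simple, with all bounds uniform in $d$. Sampling $M$ terms independently according to their weights approximates such a combination within $C/\sqrt M$ in $L^2(\nu)$; this is Maurey's argument. By the product formula and induction on $n$, each sampled term is a polynomial with bounded coefficients in boundedly many statistics $I_1(e)$ and $I_2(B)$, where $|e|\le C$ and $\|B\|\le Cd^{-1/2}$.

Pass to a subsequence on which the coefficients converge. These statistics can then replace those of Lemma~\ref{lem:reg} in the preceding proof. In the original coordinates, each has the form $\sqrt d\,(q-\E q(\mathbf G))$ with $\|q\|_{C^2}$ bounded. Finally, $\E q(\mathbf G)=\E q(\mathbf X)$.
\end{proof}

\section{Proofs for Section 4.1}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:risk}}]
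(i) Divide $x,\tilde x,w,\sigma$ by $\Lambda$. This preserves the form of both dynamics, and multiplies $\|q\|_{C^2}$ by at most $\Lambda^2$. We may therefore assume that $\Lambda\le2$ and $\|q\|_{C^2}\le1$. By \eqref{eq:step}, $q(x_k)-\E q(X_{k/d})$ is the sum of three terms. The first is a martingale with increments $\cO(e^{Cn/d}/d)$. The second is
\[
\frac1d\sum_{i<k}\big[\cL_{i/d}q(x_i)-\E\cL_{i/d}q(X_{i/d})\big].
\]
The third is a sum of $k$ errors of size $\cO(e^{Cn/d}d^{-3/2})$. Burkholder's inequality controls the maximum of the first term. Lemma~\ref{lem:quad}, applied to $\cL_{i/d}q$, controls each summand of the second. The same argument with It\^o's formula bounds $\max_k|q(X_{k/d})-\E q(X_{k/d})|$.

(ii) The function $\sqrt d\,(q-\E q(\mathbf X))$ is a regular statistic, so its limit laws are Gaussian by Lemma~\ref{lem:clt}. It remains to identify their first two moments. Apply \eqref{eq:step} to $q_s$, treating earlier releases as parameters. Telescoping gives
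\[
\sqrt d\,\big(q(\mathbf x)-\E q(\mathbf X)\big)=\frac1d\sum_k\beta_{k/d}-\frac1{\sqrt d}\sum_k\gamma\big(U_{k/d}-\E_{a,b}U_{k/d}+\sigma\nabla q_{k/d}^\top Z_k\big)+\cO(d^{-1/2}).
\]
All moments of this expression are bounded.

The functions $\beta_s$ and $\Var_{a,b}(U_s)+\sigma^2|\nabla q_s|^2$ of the unscaled state have polynomially bounded values and gradients, uniformly in $d$. By the Poincar\'e inequality, they concentrate around their means under the surrogate. Apply Theorem~\ref{thm:main}(i) with $s$ as the last release time. Together with the moment bounds, it shows that they concentrate around the same values under SGD, in $L^2$. This is uniform over $\epsilon$-interior times $s$, since the release times may depend on $d$. The remaining times contribute $O(\epsilon)$.

Hence the first sum is $m_S+o(1)$ in $L^2$, and the second has variance $V_S+o(1)$. Riemann sums may be replaced by integrals, because the integrands are uniformly H\"older continuous on each segment. For HSGD, apply It\^o's isometry to the martingale $q_s$ and argue in the same way.
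\end{proof}

\section{Proofs for Section 4.2}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gap}}]
(i) For fixed $\theta$, Theorems~\ref{thm:main} and~\ref{thm:risk} apply with a larger $K$. This gives the upper bound. The constants below do not depend on $\theta$, and we may assume that $\theta$ is small.

Take $q=\frac12|x_{k_2}-x_{k_1}|^2$. On the second segment, $\|q_s-q\|_{C^2}\le C\theta$. Along the surrogate we thus have $\nabla q_s=\cO(\sqrt\theta)$ and $\|H_s-\Id\|\le C\theta$ there. Since $q$ vanishes on the diagonal, $\|q_s\|_{C^2}\le C\theta$ on the first segment. Hence $V_H\le C\theta^2$.

On the second segment, $U_s=-\gamma r^2\tr\Sigma/(2d)+\cO(\sqrt\theta)$. Given $(a,b)$, the residual $r=a^\top G_s-b$ is Gaussian, and $\Cov(G_s)\succeq(c/d)\Id$. Applying the law of total variance twice,
\[
\E\Var_{a,b}(r^2)=\Var(r^2)-\Var\rho(G_s)\ge2\,\E\big(a^\top\Cov(G_s)a\big)^2-C/d\ge c .
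\]
Hence $V_S\ge c\theta$.

Consider the event $\sqrt d\,|q-\E q(\mathbf X)|\le\theta^{3/4}$. By Theorem~\ref{thm:risk}(ii), its probability is asymptotically at least $1-C\theta^{1/2}$ under $\mu_H$. Under $\mu_S$ it is asymptotically at most $C\theta^{1/4}$, whatever the value of $m_S$.

(ii) By translation, assume $x_0=\tilde x=0$. Take $q=|x|^2=\rho(x)$. Then $\cL_sq=\sigma^2-q$. So $\rho_s=\sigma^2(1-e^{-s})$, and $q_s=e^{-(t_1-s)}|x|^2$ up to a constant. It follows that $U_s=e^{-(t_1-s)}r^2$, $\Var_a(r^2)=2|x|^4$ and $\beta_s=O(|x|^2d^{-1/2})$. Therefore
\[
m_S\to0,\qquad V_S\to\sigma^4v_2(t),\qquad V_H\to\sigma^4v_4(t).
\]

The three laws are rotation invariant. Average the polynomials of Lemma~\ref{lem:poly} over the orthogonal group. This increases neither their degrees, nor their norms, nor the approximation error. They become polynomials in $F=\sqrt d\,(|x|^2-\rho_{t_1})$. Their coefficients are bounded, because the moments of $F$ under $\nu$ converge to those of a nondegenerate Gaussian law.

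The proof of Theorem~\ref{thm:main}(ii) now applies with the single statistic $F$. Every subsequential limit of $\TV(\mu_S,\mu_H)$ thus equals $\TV(\N(0,v_2(t)),\N(0,v_4(t)))$. This is positive because $0<v_2(t)<v_4(t)$.
\end{proof}

\end{document}
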